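# How Often Integer Rounding Fails in Node-Packing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be the edge-node incidence matrix of a graph, and draw the components of $w$ independently and uniformly from $\{0,\dots,L\}$. We ask how often the integer and linear programming values of $\max\{1\cdot x: Ax\le w,\ x\ge0\}$ differ by at least $p/2$, for a positive integer $p$. Taking the worst subgraph of a fixed graph $G$, we determine the order of this probability as $L\to\infty$. If $G$ has no two node-disjoint odd cycles and $p\ne3$, the probability is either zero or of order $L^{-p(p-1)}$. The reason is an exact edge count: a connected $\alpha$-critical graph $(V,E)$ with no two node-disjoint odd cycles and with $|V|-2\alpha=p\neq 3$ has exactly $|V|+p(p-1)$ edges. Both statements fail for $p=3$.

## 1. Introduction

Graphs in this paper are finite and simple. For a graph $G=(V,E)$ we write $\alpha(G)$ for the stability number and $A$ for the edge-node incidence matrix. Given a nonnegative, integral vector $w$ indexed by $E$, put
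$$\alpha_w(G)=\max\{1\cdot x: Ax\le w,\ x\ge0,\ x\text{ integral}\},$$
and let $\bar\alpha_w(G)$ be the value obtained without the integrality requirement. The *gap* is $\bar\alpha_w(G)-\alpha_w(G)$, taken to be zero when $G$ has an isolated node. For a positive integer $p$, let $\Omega^p$ consist of the graphs in which every subgraph has gap less than $p/2$ for every $w$.

The *defect* of $G$ is $|V|-2\alpha(G)$ and its *excess* is $|E|-|V|$. We call $G$ *$\alpha$-critical* if $\alpha(G-e)>\alpha(G)$ for all $e\in E$. Tipnis and Trotter [1988] proved that $G\in\Omega^p$ exactly when $G$ has no $\alpha$-critical subgraph of defect $p$. The case $p=2$ is that of integer rounding. There the graphs to be excluded are two node-disjoint odd cycles and the *even subdivisions* of $K_4$, in which each edge receives an even number of new nodes.

Their theorem tells us whether a bad right-hand side exists. Here we ask how many there are. With the components of $w$ independent and uniform on $\{0,\dots,L\}$, define
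$$\pi_p(G,L)=\max_{H\subseteq G}\ \Pr\big[\bar\alpha_w(H)-\alpha_w(H)\ge p/2\big].$$
In Section 4 we show that $\pi_p(G,L)=\Theta(L^{-\kappa})$ whenever $G\notin\Omega^p$. Here $\kappa$ is the least excess of an $\alpha$-critical subgraph of defect $p$ whose components have at least three nodes, and the implied constants depend on $G$.

One would expect $\kappa$ to vary with $G$. Our main result is that it does not, provided $G$ has no two node-disjoint odd cycles and $p\ne3$: then $\kappa=p(p-1)$. The condition on $G$ says that all subdeterminants of $A$ are at most two in absolute value. The result follows from a fact proved in Section 3, that *every* connected $\alpha$-critical graph in this class with positive defect $p\ne3$ has excess $p(p-1)$.

The connected $\alpha$-critical graphs of defect two were listed by Andrásfai [1967], and those of defect three by Lovász (see Tipnis and Trotter [1988]). For larger defects, the finite basis theorem of Lovász [1978] bounds the excess without determining it. The closest precedent for our count is the theorem of Randby [1997] that minor-minimal projective-plane graphs of face-width $k$ have $2k^2-k$ edges. Esperet and Stehlík [2018] used it to bound the stability number of projective quadrangulations. It does not yield our count, because the defect can be smaller than the face-width and is not monotone under contraction.

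As for the right-hand sides, Oertel, Paat and Weismantel [2020] study limiting densities for general integer programs, whereas most of our events have density zero. That failures of integer rounding occur in finitely many translated families is a general fact about affine monoids (Katthän [2015]).

## 2. $\alpha$-Critical Graphs

We use three standard facts about a connected $\alpha$-critical graph $H$ with at least three nodes (Lovász and Plummer [1986], Chapter 12). First, $H$ is 2-connected. Second, if $H\ne K_3$, contracting both edges at a node of degree two gives a connected $\alpha$-critical graph of the same defect, with two fewer nodes and two fewer edges. Third, criticality and defect are preserved by *splitting* a node, that is, replacing it by a path of length two and dividing its edges between the two ends, each end receiving at least one.

The next lemma is also essentially known (see Hajnal [1965] and Berge [1978]). We write $N(S)$ for the set of neighbors of $S$.

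**Lemma 1:** Let $H$ be a connected $\alpha$-critical graph with at least three nodes and with incidence matrix $A$.

(a) Every nonempty stable set $S$ has $|N(S)|>|S|$. In particular, $H$ is not bipartite.

(b) Every integral $x$ with $Ax\le1$, nonnegative or not, satisfies $1\cdot x\le\alpha(H)$.

(c) There is a vector $y$ with $yA=1$ and $0<y_e<1$ for all edges $e$.

**Proof:** Let $S$ be a minimal counterexample to (a). Hall's theorem gives a matching that pairs $S$ with $N(S)$. Some edge $e$ outside this matching has an end in $N(S)$. A stable set of $H-e$ has at most $|S|$ nodes in $S\cup N(S)$, and replacing these by $S$ gives a stable set of $H$. This contradicts criticality.

For (b), write
$$1\cdot x=|\{x\ge1\}|+\sum_{k\ge1}\big(|\{x\ge k+1\}|-|\{x\le-k\}|\big).$$
The set $\{x\ge1\}$ is stable, and by (a) each term of the sum is nonpositive.

Similarly, if $x\ne0$ is real and $Ax\le0$, then (a) gives
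$$1\cdot x=\int_0^\infty\big(|\{x>\lambda\}|-|\{x<-\lambda\}|\big)\,d\lambda<0.$$
Thus $1$ is interior to the cone generated by the rows of $A$, and so is a strictly positive combination of them. The coefficients are less than one because all degrees are at least two. $\square$

A *$p$-obstruction* is an $\alpha$-critical graph of defect $p$ in which every component has at least three nodes.

**Lemma 2:** A graph of defect at least $p\ge1$ contains a $p$-obstruction.

**Proof:** Take a minimal subgraph of defect at least $p$. It is $\alpha$-critical. Its defect is $p$, since deleting a node lowers the defect by at most one. It has no component $K_1$ or $K_2$, since these have nonpositive defect. $\square$

A *parity embedding* is an embedding in the projective plane in which the one-sided cycles are exactly the odd cycles. A graph with a parity embedding has no two node-disjoint odd cycles. A partial converse is due to Lovász and to Slilaty [2007]. We use the form given by Conforti, Fiorini, Huynh and Weltge [2019, Theorem 5 and Lemmas 11 and 17].

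**Theorem 1 (Lovász; Slilaty; Conforti et al.):** Let $H$ be a 2-connected graph with no two node-disjoint odd cycles that cannot be made bipartite by deleting at most three nodes. Then $H$ is an edge-disjoint union of subgraphs $H_0,T_1,\dots,T_\ell$ with the following properties.

(i) Each $T_i$ is bipartite and meets the other subgraphs in a set $S_i\subseteq V(H_0)$ of two or three nodes. Any two nodes of $S_i$ are joined by a path of $T_i$ with no interior node in $S_i$.

(ii) Each $T_i$ can be replaced by a path or a subdivided claw with leaf set $S_i$, keeping the parities of the paths between nodes of $S_i$, so that the resulting graph has a parity embedding. $\square$

For $\alpha$-critical graphs, the replacement in (ii) turns out to be unnecessary.

**Lemma 3:** Let $T$ be an induced bipartite subgraph of an $\alpha$-critical graph $H$. If at most three nodes of $T$ have neighbors outside $T$, then $T$ is a forest.

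**Proof:** Call these nodes *terminals*, and let $S$ be the set of terminals. The number $\alpha(H)$ depends on the edges of $T$ only through the numbers $\alpha(T-Y)$, $Y\subseteq S$. Let $\mu$ denote the matching number. By König's theorem and criticality, it suffices to find a spanning forest $F$ of $T$ with $\mu(F-Y)=\mu(T-Y)$ for all $Y\subseteq S$. We do this for an arbitrary bipartite graph with at most three terminals.

Color $T$ black and white. A white terminal $s$ can be traded for a new black terminal $s'$ adjacent only to $s$. Deleting $s'$ has the effect of keeping $s$, while keeping $s'$ has the effect of deleting $s$ and adding one to $\mu$. Since pendant edges can be added to any forest, we may assume that all terminals are black.

Consider the transversal matroid on the black nodes. Let $X$ be a basis of the black nonterminals, and let $\mathcal Q$ consist of those $Q\subseteq S$ for which $X\cup Q$ is a basis of the whole matroid. Then
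$$\mu(T-Y)=|X|+\max_{Q\in\mathcal Q}|Q\setminus Y|.$$
So we need only a forest in which each of the sets $X\cup Q$ can be matched.

Choose a matching of $T$ covering each $X\cup Q$, and average the incidence vectors. Shifting weight alternately around cycles gives a fractional matching with the same sum at every node, supported on a forest $F$. It is a convex combination of matchings of $F$. Each of these is a maximum matching of $T$ whose set of covered black nonterminals is $X$. Its set of covered terminals therefore belongs to $\mathcal Q$. The members of $\mathcal Q$ are equal-sized subsets of a set with at most three elements, so their incidence vectors are affinely independent. Hence every member of $\mathcal Q$ occurs. $\square$

**Lemma 4:** A connected $\alpha$-critical graph $H$ of defect at least four with no two node-disjoint odd cycles has a parity embedding.

**Proof:** If deleting $k$ nodes makes a graph bipartite, its defect is at most $k$. So Theorem 1 applies, and $H-S_i$ contains an odd cycle. This cycle avoids $T_i$, so $V(T_i)$ induces a bipartite graph. By Lemma 3, $T_i$ is a forest. Its nodes outside $S_i$ have degree at least two, and (i) now shows that $T_i$ is itself a path or subdivided claw with leaf set $S_i$. Thus $H$ is homeomorphic to the graph in (ii), and corresponding cycles have the same parity. $\square$

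## 3. Counting Edges in the Projective Plane

Until Theorem 2, let $H=(V,E)$ be a connected $\alpha$-critical graph of defect $p$ and minimum degree at least three, with a given parity embedding. Fix $y$ as in Lemma 1(c), so that $y(E)=|V|/2$. We shall find $2p$ odd cycles that cover every edge twice, and then add up their lengths.

Several of the tools are borrowed. Conforti et al. [2019] represent slack vectors of stable sets as dual circulations. Obtaining a perfect matching from dual distances is the height function method of Thurston [1990], and related directed metrics appear in Cossarini [2020]. Zigzags are the strands of Postnikov [2006], from which Muller and Speyer [2017] construct extremal matchings of reduced graphs in a disk. We argue in the other direction, using criticality to recover the zigzags from the matchings.

Lift $H$ to a graph $B$ on the oriented sphere, with antipodal map $\sigma$, and lift $y$ with it. Then $B$ is connected and bipartite, and $\sigma$ exchanges its black and white nodes.

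Define a digraph on the faces of $B$ as follows. Each edge $e$ is crossed by a *forward* arc $e^+$ of length $y_e$, which runs from a face $t(e)$ to a face $h(e)$ with the black end of $e$ on its right. The reverse arc $e^-$ is *backward* and has length $1-y_e$. Let $d(f,g)$ be the directed distance from face $f$ to face $g$. Since $\sigma$ reverses both orientation and colors, it preserves forward arcs and distances.

The forward arcs of the edges at a node $v$ form a closed walk of length one around $v$. Let $\rho_v$ be the corresponding cyclic permutation of these edges, so that $h(e)=t(\rho_ve)$.

For a vector $c$ on $E(B)$ and a walk $P$ in the digraph, let $\langle c,P\rangle$ be the sum of $c$ over the forward arcs of $P$ minus its sum over the backward arcs. The length of $P$ is congruent to $\langle y,P\rangle$ modulo one. The walks around nodes generate all integral circulations of the dual graph. Hence any two walks with the same ends have congruent lengths modulo one.

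**Lemma 5:** Every face $f$ satisfies $d(f,\sigma f)=p/2$. For every edge $e$ of $B$, some shortest path from $\sigma t(e)$ to $t(e)$ ends with $e^-$.

**Proof:** Let $P$ be a walk from $f$ to $\sigma f$. A backward arc can be replaced, at equal length, by forward arcs around one end of its edge. So assume that $P$ uses only forward arcs. Let $s_a$ count the crossings of $a\in E$ by the projection of $P$.

Since $P\cup\sigma P$ is closed, the lift of $s$ has alternating sum zero around every cycle of $B$. The equations $x_u+x_v=1-s_{uv}$ are therefore solvable on $B$. Averaging over $\sigma$ gives $x\in\mathbb R^V$ with $Ax=1-s$.

Let $C$ be an odd cycle of $H$. Both $C$ and the projection of $P$ are noncontractible, so $s(C)$ is odd. For $v$ on $C$, the number $2x_v$ is an alternating sum of $1-s$ around $C$ and hence is even. As $H$ is connected, $x$ is integral. By Lemma 1(b), the length of $P$ is
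$$y\cdot s=|V|/2-1\cdot x\ge p/2.$$

Now let $\bar e$ be the image of $e$ in $H$. Let $x$ be the incidence vector of a stable set of size $\alpha(H)+1$ in $H-\bar e$, and put $s=1-Ax$. Then $s_{\bar e}=-1$ and all other components are $0$ or $1$. In the projected digraph, take the backward arc of $\bar e$ and the forward arcs of the edges with $s_a=1$. These arcs form a circulation, since $s$ has alternating sum zero around each face. Their total length is $y\cdot s+1=p/2$.

Decompose this circulation into directed cycles. Again $s(C)$ is odd, so one of the cycles is noncontractible, and by the first part its length is at least $p/2$. All arc lengths are positive, so this cycle is the whole circulation. It lifts to the required path. Finally, every face is $t(e)$ for some $e$. $\square$

For a face $f$ and an edge $e$ of $B$, put
$$m_f(e)=y_e+d(f,t(e))-d(f,h(e)).$$
This is an integer, and the triangle inequality places it in $\{0,1\}$. Its sum over the edges at any node is one. Thus $m_f$ is the incidence vector of a perfect matching of $B$. We have $m_{\sigma f}=m_f\circ\sigma$, and for any walk $P$ from $g$ to $g'$,
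$$\langle m_f,P\rangle=\langle y,P\rangle+d(f,g)-d(f,g').\tag{1}$$

Let $U_a=\{f: m_f(a)=1\}$. As $a$ runs over the edges at a fixed node, these sets partition the faces. Lemma 5 shows that $U_a$ contains $h(a)$ and $\sigma t(a)$. Applying this also to the neighboring edges at an end $v$ of $a$, we get
$$h(a),\ \sigma t(a)\in U_a,\qquad t(a)\in U_{\rho_v^{-1}a},\qquad \sigma h(a)\in U_{\rho_va}.\tag{2}$$

If $f\in U_a$, then $d(f,t(a))=d(f,h(a))+1-y_a$, so a shortest path from $f$ to $h(a)$ stays in $U_a$. Likewise, if $f\notin U_a$, a shortest path from $f$ to $t(a)$ avoids $U_a$. Hence $U_a$ and its complement are both connected in the dual graph, and the edges separating them form a cycle $D_a$ of $B$. By (2), $D_a$ contains $a$ and $\sigma a$. For an edge of $D_a$, call the incident face not in $U_a$ its *outer face*.

**Lemma 6:** Let $a=uv$. The outer face of any edge of $D_a$ other than $a$ and $\sigma a$ lies in
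$$U_{\rho_u^{-1}a}\cap U_{\rho_va}\qquad\text{or in}\qquad U_{\rho_ua}\cap U_{\rho_v^{-1}a}.$$

**Proof:** Consider the partition into sets $U_b$, where $b$ is incident with $v$. Each class is connected, and by (2) it contains a face at $v$ and a face at $\sigma v$. No third node $z$ is incident with faces of three different classes. Otherwise, the planar graph obtained from the dual by joining $v$, $\sigma v$ and $z$ to their incident faces would have a $K_{3,3}$ minor.

Every node of $D_a$ is incident with a face of $U_a$. Consequently, along each of the two $v$–$\sigma v$ paths in $D_a$, all outer faces belong to one class. The same holds with $u$ in place of $v$.

Say $u$ is black, and traverse $D_a$ with $U_a$ on the right. An edge $e$ is traversed from black to white exactly when $h(e)\in U_a$. By (2), $a$ is traversed from $u$ to $v$, and $\sigma a$ from $\sigma u$ to $\sigma v$. So $D_a$ consists of $a$, a path $R_1$ from $v$ to $\sigma u$, the edge $\sigma a$, and a path $R_2$ from $\sigma v$ to $u$.

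The outer faces of $a$ and $\sigma a$ are $t(a)$ and $\sigma h(a)$. Thus the outer faces along $R_1$ lie with $t(a)$ in the partition at $u$, and with $\sigma h(a)$ in the partition at $v$. By (2), this is the first alternative. In the same way, $R_2$ gives the second. $\square$

Say that a walk *zigzags* if, after entering a node $v$ on an edge $a$, it always leaves on $\rho_va$. This rule commutes with $\sigma$, so it defines a permutation of the directed edges of $H$. The orbits are closed walks, which we call the *zigzags* of $H$. Together they traverse each edge once in each direction.

For an edge $e$ of $B$, put $c_e=m_{h(e)}-m_{t(e)}$. By (2), $c_e(e)=1$ and $c_e(\sigma e)=-1$.

**Lemma 7:** The support of $c_e$ is a cycle $C_e$ on which $c_e$ alternates between $1$ and $-1$. Both walks along $C_e$ from $\sigma e$ to $e$ zigzag. Every zigzag of $H$ is an odd cycle.

**Proof:** We have $c_e(a)=\varphi(t(a))-\varphi(h(a))$, where $\varphi(g)=d(h(e),g)-d(t(e),g)$. The function $\varphi$ takes just the two values $-y_e$ and $1-y_e$. The first level set is connected through shortest paths from $h(e)$, and the second through shortest paths from $t(e)$. So the support of $c_e$ is a cycle. The signs alternate because $c_e$ is a difference of perfect matchings.

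By (2), the edge of $C_e$ next to $\sigma e$ at either end $v$ is $\rho_v(\sigma e)$. Thus both walks begin by following the rule. Suppose one of them has followed the rule up to an edge $a\ne e$, which it traverses from $u$ to $v$. Since $c_e(a)\ne0$, the edge $e$ lies on $D_a$. If $g$ is its outer face, the neighbors of $a$ on $C_e$ are the edges of $m_g$ at $u$ and $v$. The one at $u$ is $\rho_u^{-1}a$, which differs from $\rho_ua$ because $u$ has degree at least three. By Lemma 6, the one at $v$ is $\rho_va$. Hence both walks zigzag.

Write $e=uv$, with the ends in either order. Let
$$a_0=\sigma e,\ a_1,\ \dots,\ a_k=e\tag{3}$$
be the walk along $C_e$ that starts from $\sigma u$ toward $\sigma v$. Since $c_e$ alternates, $k$ is odd. Comparing colors, we see that $e$ is traversed from $u$ to $v$. Therefore $a_1,\dots,a_k$ projects to the zigzag through the image of this directed edge. Because $C_e$ is a cycle, this zigzag visits the image of $u$ only once. The directed edge was arbitrary, so every zigzag is a cycle of odd length. $\square$

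**Lemma 8:** There are exactly $2p$ zigzags. Each zigzag $Z$ satisfies $|Z|-2y(Z)=p-1$, and any two zigzags share an edge.

**Proof:** A zigzag $Z$ lifts to a single directed cycle of $B$ invariant under $\sigma$. Let $\zeta_Z(a)$ be $1$ if this cycle traverses $a$ from black to white, $-1$ if it traverses $a$ from white to black, and $0$ otherwise. Then $\zeta_Z\circ\sigma=-\zeta_Z$ and $\sum_Z\zeta_Z=0$.

Let $I(f)$ be the set of zigzags whose lifts have the face $f$ on their right side. Since $\sigma$ exchanges the two sides, $I(\sigma f)$ is the complement of $I(f)$. With brackets denoting indicator values,
$$\zeta_Z(a)=[Z\in I(h(a))]-[Z\in I(t(a))].\tag{4}$$

Fix $e$, and let $Z,Z'$ be the zigzags with $\zeta_Z(e)=1$ and $\zeta_{Z'}(e)=-1$. By Lemma 7, the edges of $C_e$ divide into half of the lift of $Z$, on which $c_e=\zeta_Z$, and half of the lift of $Z'$, on which $c_e=-\zeta_{Z'}$. (Assign $e$ to the first part and $\sigma e$ to the second.) The remaining halves are the images of these under $\sigma$. Hence
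$$c_e-c_e\circ\sigma=\zeta_Z-\zeta_{Z'}.$$
Together with (4), this shows that the vector
$$r_f=m_f-m_{\sigma f}-\sum_{Z\in I(f)}\zeta_Z$$
is the same for $f=t(e)$ and $f=h(e)$. So it does not depend on $f$. But $r_f+r_{\sigma f}=0$, and therefore $r_f=0$.

Take a walk $P$ from $f$ to $\sigma f$. By (1) and Lemma 5, $\langle m_f-m_{\sigma f},P\rangle=-p$. By (4), $\langle\zeta_Z,P\rangle=-1$ for each $Z\in I(f)$. Thus $|I(f)|=p$. The same is true of its complement $I(\sigma f)$, so there are $2p$ zigzags.

Now let $Z$ be the zigzag given by (3), and put $f=h(e)$. The arcs $a_1^+,\dots,a_k^+$ form a walk $P'$ from $\sigma f$ to $f$. Also, $m_f(a_i)=1$ exactly when $i$ is odd. Equation (1) gives
$$(k+1)/2=y(Z)+p/2,$$
which is the stated identity.

Finally, $P'$ projects to a noncontractible closed curve that meets $H$ only at interior points of edges of $Z$. Every other zigzag is one-sided and must meet this curve. $\square$

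**Theorem 2:** Let $H=(V,E)$ be a connected $\alpha$-critical graph of defect $p\ge1$. Suppose either that $H$ has a parity embedding, or that $p\ne3$ and $H$ has no two node-disjoint odd cycles. Then
$$|E|=|V|+p(p-1)\qquad\text{and}\qquad|V|\ge p^2.$$

**Proof:** Suppose first that $H$ has a parity embedding. The conclusion holds for $K_3$. Contracting both edges at a node of degree two preserves the parity embedding, the defect and the excess, and it lowers $|V|$. So we may assume that all degrees are at least three. Each edge lies on exactly two zigzags, and Lemma 8 gives
$$2p(p-1)=\sum_Z\big(|Z|-2y(Z)\big)=2|E|-4y(E)=2|E|-2|V|.$$
Since any two zigzags share an edge, $|E|\ge\binom{2p}{2}$. Hence $|V|\ge p(2p-1)-p(p-1)=p^2$.

Under the second hypothesis, Lemma 4 supplies a parity embedding when $p\ge4$. If $p=1$, then $H$ is an odd cycle (Hajnal [1965]). If $p=2$, then $H$ is an even subdivision of $K_4$ (Andrásfai [1967]). Both satisfy the conclusion. $\square$

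## 4. The Frequency of Large Gaps

We now return to random right-hand sides. The next theorem holds for all graphs.

**Theorem 3:** Let $p\ge1$ and $G\notin\Omega^p$, and let $\kappa$ be the least excess of a $p$-obstruction in $G$. Then $\pi_p(G,L)=\Theta(L^{-\kappa})$ as $L\to\infty$.

**Proof:** Suppose a subgraph $H$ has gap at least $p/2$ for $w$. Its linear program has an optimum $x^*$ with $2x^*$ integral (Tipnis and Trotter [1988], Lemma 1). Let $K$ consist of the nodes where $x^*$ is fractional, together with the edges between them whose constraints are tight.

Round $x^*$ up on a maximum stable set of $K$ and down on the rest of $K$. The constraints for edges of $K$ still hold. Any other edge has slack at least one if both its ends are in $K$, and at least $1/2$ if one end is. So the rounded vector is feasible. The loss in value is half the defect of $K$, and hence this defect is at least $p$.

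By Lemma 2, $K$ contains a $p$-obstruction $J$. All edges of $J$ are tight. Therefore the restriction of $w$ to $E(J)$ lies in the column space of the incidence matrix of $J$. That space contains at most $(L+1)^{|V(J)|}$ points of $\{0,\dots,L\}^{E(J)}$. For a given $J$, this event has probability at most $(L+1)^{-\kappa}$. Summing over the $p$-obstructions in $G$ gives the upper bound.

For the lower bound, take a $p$-obstruction $J$ in $G$ of excess $\kappa$, with incidence matrix $A$. Consider the vectors $w=1+Az$, where $z$ is integral and $0\le z_v\le(L-1)/2$. No component of $J$ is bipartite, so $A$ has independent columns and there are $\Theta(L^{|V(J)|})$ such vectors.

For each of them, $z+\frac12\cdot1$ is feasible for the linear program. An integral feasible $x$ satisfies $A(x-z)\le1$, and so $1\cdot x\le1\cdot z+\alpha(J)$ by Lemma 1(b), applied to each component. The gap is therefore at least $|V(J)|/2-\alpha(J)=p/2$. $\square$

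For $p=2$, this refines the integer rounding theorem of Tipnis and Trotter into three cases. If $G$ has two node-disjoint odd cycles, then $\pi_2(G,L)=\Theta(1)$. If it does not, but contains an even subdivision of $K_4$, then $\pi_2(G,L)=\Theta(L^{-2})$. Otherwise $\pi_2(G,L)=0$. For general $p$, we obtain our main result.

**Theorem 4:** Let $G$ have no two node-disjoint odd cycles, and let $p\ne3$ be a positive integer. Then either $\pi_p(G,L)=0$ for all $L$, or
$$\pi_p(G,L)=\Theta\big(L^{-p(p-1)}\big).$$

**Proof:** If $G\in\Omega^p$, the first alternative holds. Otherwise apply Theorem 3. Every component of a $p$-obstruction contains an odd cycle, so each $p$-obstruction in $G$ is connected. By Theorem 2, its excess is $p(p-1)$. $\square$

The second alternative occurs for every $p$. For $p=1$, take a triangle. For $p\ge2$, Esperet and Stehlík [2018, Corollary 4.3] give a non-bipartite projective quadrangulation $G_p$ with $p^2$ nodes and defect $p$, and such a quadrangulation is a parity embedding. A $p$-obstruction in $G_p$ also shows that the bound $|V|\ge p^2$ of Theorem 2 is sharp.

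Neither hypothesis of Theorem 4 can be dropped. A union of $p$ disjoint triangles has $\kappa=0$. For $p=3$, the graph $K_5$ has no two node-disjoint odd cycles and has $\kappa=5$, whereas $G_3$ has $\kappa=6$.

Theorem 2 has two further consequences for graphs with no two node-disjoint odd cycles. First, together with Lemma 2, it shows that every such graph $G$ on $n\ge9$ nodes satisfies
$$\alpha(G)\ge(n-\sqrt n)/2,$$
with equality for the graphs $G_p$. Esperet and Stehlík proved a slightly weaker bound for projective quadrangulations.

Second, it gives the sharp form of Lovász's finite basis bound in this class. A connected $\alpha$-critical member of positive defect $p\ne3$ has $\sum_v(\deg v-2)=2p(p-1)$. It therefore has at most $2p(p-1)$ nodes of degree at least three. For $p\ge2$, equality is reached by taking a $p$-obstruction in $G_p$ and splitting nodes along the embedding until no degree exceeds three.

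Finally, consider the node-covering problem $\min\{1\cdot x: Ax\ge w,\ x\ge0\}$, whose gap is the integer value minus the linear value. Here Theorems 3 and 4 hold for $G$ itself, with no maximum over subgraphs. For the upper bound, reverse the directions of rounding in the proof of Theorem 3. For the lower bound, use $w=1+Az$ on $J$ with $L/4\le z_v\le(L-1)/2$, and allow any $w_e\le L/4$ on the other edges. Then $z+\frac12\cdot1$ covers every edge meeting $V(J)$. By Lemma 1(b), applied to $z+1-x$, an integral cover $x$ spends at least $p/2$ more than this vector on $V(J)$. On the remaining nodes it spends at least the linear optimum for $G-V(J)$. So the gap is at least $p/2$, and these vectors $w$ have total probability $\Theta(L^{-\kappa})$.
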